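\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,float,a4wide}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The number of potentials needed to sample the log-gamma polymer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the potentials that an algorithm must evaluate to sample the $(1+1)$-dimensional directed polymer of length $P$ in an i.i.d.\ log-gamma environment. Other operations are free, and the error is the total variation distance averaged over the environment. For every $\eta>0$, the error of any algorithm making $P^{4/3-\eta}$ evaluations tends to $1$. For a small $\delta>0$, we give an algorithm making $P^{5/3-\delta}$ evaluations whose error tends to $0$. It reads a vanishing fraction of the $P\times P^{2/3}$ window in which the polymer moves.
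\end{abstract}

\section{Introduction}

Fix $\alpha>0$ and a length $P$. Let $\Z_k$ be the set of integers with the parity of $k$. A \emph{site} is a pair $(k,x)$ with $0\le k<P$ and $x\in\Z_k$. The sites carry independent potentials $G_k(x)$, where $1/G_k(x)$ has the gamma law of shape $2\alpha$ and scale $1$. The target is the Feynman--Kac law
\[
\pi(z_0,\dots,z_P)=\frac1Z\prod_{k=0}^{P-1}G_k(z_k),\qquad z_0=0,\quad |z_{k+1}-z_k|=1,
\]
which is the log-gamma polymer of \cite{Sep12}. We write $X$ for the canonical path, and $\mu_k(x)=\mu(X_k=x)$ for a law $\mu$ on paths.

\begin{defn}
A \emph{sampler with budget $K$} is a randomised algorithm which knows $\alpha$ and $P$, evaluates at most $K$ potentials, and returns a path. It chooses the sites adaptively and in any order, and its other computations are unrestricted. Its \emph{error} is $\E\|\widehat\pi-\pi\|_{\rm TV}\in[0,1]$, where $\widehat\pi$ is the law of the output given all the potentials.
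\end{defn}

Andrieu, Chopin, Doucet and Rubenthaler \cite{ACDR12} apply their perfect simulation algorithm to this model with two-valued potentials, and report a cost of $P^2$. The same order is proved in \cite{LDL14} for Feynman--Kac models under regularity assumptions. We ask how far the cost can be lowered for the polymer.

With our unbounded potentials, an exact sampler must read every reachable site off the path it returns, because an unread potential could be large enough to attract almost all the mass. So we allow an error. The polymer has transversal exponent $2/3$ \cite{Sep12}, and the transfer matrix restricted to the corresponding window uses $P^{5/3+o(1)}$ evaluations. We know of no better upper bound and of no superlinear lower bound. One might expect $5/3$ to be the optimal exponent, but it is not.

\begin{thm}\label{thm}
For the log-gamma polymer with any fixed $\alpha>0$, the following hold.
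\begin{enumerate}
\item[(i)] Let $\eta>0$. For every sequence of samplers with budgets $P^{4/3-\eta}$, the error tends to $1$ as $P\to\infty$.
\item[(ii)] Let $\delta=10^{-7}$. For all large $P$, there is a sampler with budget $P^{5/3-\delta}$ and error at most $P^{-\delta}$.
\end{enumerate}
\end{thm}

We do not determine the optimal exponent. The proofs use the gamma law and do not cover the two-valued potentials of \cite{ACDR12}. The closest questions in the literature are the cost of finding a nearly optimal path in a random tree \cite{Pem09}, and the number of sites needed to decide a critical percolation crossing, for which \cite{PSSW07} gives exponents $3/2$ from below and $7/4$ from above.

The sampler in (ii) runs the transfer matrix forwards. It evaluates a potential only where the current solution falls away steeply over many scales, and elsewhere it \emph{invents} an independent value. Since $\log Z$ fluctuates on the scale $P^{1/3}$, one may hope to invent $o(P^{2/3})$ potentials on the polymer without harm. This is the stability threshold for independent resampling in Brownian last passage percolation \cite{GH24}. An inequality for products of projections shows that the same allowance applies to our adaptive resampling. Meeting it requires a Brownian persistence exponent to exceed $3/4$, and we prove that this exponent is at least $0.755$. A second pass reads narrow tubes around the likely paths of the invented environment.

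Throughout, $\eps\in(0,10^{-6}]$ is fixed, $P$ is large, and
\[
\tau=10^{-4},\qquad D=P^{2/3+\eps},\qquad \pi^*=\pi\big(\cdot\,\big|\,|X_P|\le D/2\big).
\]
The constants $c,C>0$ depend only on $\alpha$ and $\eps$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(P^{-A})$ for every $A$. We intersect polynomially many such events without comment. Let $\psi$ be the digamma function. We use \cite[Theorem 2.6]{Sep12}, which in our notation gives, for $r\ge1$,
\begin{equation}\label{eq:sep}
\p\big(|\log Z+P\psi(\alpha)|\ge rP^{1/3}\big)\le Cr^{-3/2},\qquad
\E\,\pi\big(|X_P|\ge rP^{2/3}\big)\le Cr^{-3}.
\end{equation}

\section{Stationary solutions}

The methods of this section are known. We prove the statements in the form that we need.

\subsection{Description of the solutions}

For a function $h\ge0$ on one parity class and potentials $G$ on the other, set
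\begin{equation}\label{eq:step}
h'(x)=G(x)\big(h(x-1)+h(x+1)\big).
\end{equation}
In a \emph{forward solution}, $f_k$ is obtained from $f_{k-1}$ by this step with $G=G_k$. In a \emph{backward solution}, $b_k$ is obtained from $b_{k+1}$ with $G=G_k$. Time reversal exchanges the two notions.

We have $b_j=Q_{j,m}b_m$, where $Q_{j,m}(x,y)$ is the sum of $\prod_{k=j}^{m-1}G_k(z_k)$ over the paths from $(j,x)$ to $(m,y)$. Normalising these weights gives the \emph{point-to-point polymer}. Two crossing paths meet, and exchanging their ends at the first meeting point shows that
\begin{equation}\label{eq:cross}
Q_{j,m}(x,y')\,Q_{j,m}(x',y)\le Q_{j,m}(x,y)\,Q_{j,m}(x',y')\qquad(x\le x',\ y\le y').
\end{equation}
For a positive backward solution $h$, the \emph{$h$-chain} jumps from $(k,x)$ to $(k+1,x\pm1)$ with probabilities proportional to $h_{k+1}(x\pm1)$. From $(j,x)$ it reaches $(m,y)$ with probability $Q_{j,m}(x,y)h_m(y)/h_j(x)$. Given this endpoint, it is the point-to-point polymer.

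Let $|\theta|<\alpha$. A \emph{$\theta$-profile} is a positive function $h$ on a parity class whose ratios $h(x+2)/h(x)$ are i.i.d., each the quotient of independent gamma variables of shapes $\alpha+\theta$ and $\alpha-\theta$. Profiles are considered up to a constant factor, and statements of independence refer to their ratios. A \emph{$\theta$-walk} starts at $0$ and has the logarithms of such ratios as increments. The density of an increment is proportional to $e^{\theta s}\cosh(s/2)^{-2\alpha}$.

Suppose that $h$ in \eqref{eq:step} is a $\theta$-profile independent of $G$. The variables $\xi_x^\pm=h(x\pm1)/h'(x)$ have sum $1/G(x)$ and quotient $h(x+1)/h(x-1)$. Hence all the $\xi^\pm_x$ are independent gamma variables, of shapes $\alpha\pm\theta$. Since $h'(y+1)/h'(y-1)=\xi^+_{y-1}/\xi^-_{y+1}$, the function $h'$ is again a $\theta$-profile. Moreover, the variables
\begin{equation}\label{eq:dual}
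\check G(y)=1/(\xi_{y-1}^++\xi_{y+1}^-)
\end{equation}
are i.i.d.\ with the law of a potential, and independent of $h'$. This is the Burke property of \cite{Sep12}.

\subsection{Joint law of two solutions}

Let $0<\theta<\alpha$. Take a $(-\theta)$-profile $h^-$ and an independent $\theta$-profile $a$ on the other parity class. Set
\begin{equation}\label{eq:pair}
h^+(y)=h^-(y)\sum_{x<y}a(x)\Big(\frac1{h^-(x-1)}+\frac1{h^-(x+1)}\Big).
\end{equation}
The series converges by the law of large numbers. We call $(h^-,h^+)$ a \emph{$\theta$-pair}. The next lemma is a version of the intertwining of \cite{BFS25} and of the independence property in \cite{BBS20,BS22,She23}.

\begin{lem}\label{lem:pair}
The function $h^+$ is a $\theta$-profile. For each $y$, its ratios on $(-\infty,y]$ are independent of those of $h^-$ on $[y,\infty)$. Applying \eqref{eq:step} to both functions, with the same independent potentials, gives a $\theta$-pair.
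\end{lem}

\begin{proof}
The independence statement follows from \eqref{eq:pair}. Put $J_x=h^+(x-1)/a(x)$ and $\rho_x=h^-(x+1)/h^-(x-1)$. Then
\[
\frac{h^+(x+1)}{a(x)}=1+\rho_x(1+J_x),\qquad J_{x+2}=\big(1+\rho_x(1+J_x)\big)\frac{a(x)}{a(x+2)}.
\]
Thus $(J_x)$ is the stationary solution of an affine recursion with i.i.d.\ coefficients. The logarithm of its slope has negative mean, so the stationary law is unique.

Let $\gamma_1,\gamma_2,\gamma_3$ be independent gamma variables of shapes $\alpha-\theta,2\theta,\alpha-\theta$. If $J_x$ has the law of $\gamma_1/\gamma_2$, the independent pair $(J_x,\rho_x)$ can be written $(\gamma_1/\gamma_2,\gamma_3/(\gamma_1+\gamma_2))$. We get
\[
\frac{h^+(x+1)}{a(x)}=\frac{\gamma_2+\gamma_3}{\gamma_2},\qquad
\frac{h^+(x+1)}{h^+(x-1)}=\frac{\gamma_2+\gamma_3}{\gamma_1}.
\]
These two variables are independent. Multiplying the first by $a(x)/a(x+2)$ gives the law of $\gamma_1/\gamma_2$ again, so this is the stationary law. The second has the law required for a $\theta$-profile and is independent of $J_{x+2}$. By induction, the ratios of $h^+$ are i.i.d.

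For the last statement write $h=h^-$, $r=h^+/h$ and $r'=(h^+)'/h'$. By \eqref{eq:step} and \eqref{eq:pair},
\[
r'(x)=r(x-1)+\frac{a(x)}{h(x-1)}=r(x+1)-\frac{a(x)}{h(x+1)}.
\]
Set $a'(y)=\check G(y)(a(y-1)+a(y+1))$, with $\check G$ as in \eqref{eq:dual}. Then
\[
r'(y+1)-r'(y-1)=\frac{a(y-1)+a(y+1)}{h(y)}=a'(y)\Big(\frac1{h'(y-1)}+\frac1{h'(y+1)}\Big).
\]
Since $r'$ vanishes at $-\infty$, formula \eqref{eq:pair} holds for the primed functions. Finally $a$, $\check G$ and $h'$ are independent, so $a'$ is a $\theta$-profile independent of $h'$.
\end{proof}

\subsection{Transversal fluctuations}

The function
\[
v(\theta)=\frac{\psi'(\alpha-\theta)-\psi'(\alpha+\theta)}{\psi'(\alpha-\theta)+\psi'(\alpha+\theta)}
\]
is smooth and odd, with $v'(0)>0$. The following proof is by the method of \cite{EJS23}, used for polymers in \cite{LS23}.

\begin{lem}\label{lem:exit}
Let $|\theta|\le\alpha/2$, and let $h$ be a backward solution such that $h_n$ is a $\theta$-profile independent of $G_0,\dots,G_{n-1}$. After averaging over $h$, the $h$-chain from $(0,0)$ satisfies
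\[
\p(|X_n-nv(\theta)|>\Delta)\le Ce^{-c\Delta^3/n^2}\qquad(\Delta>0).
\]
\end{lem}

\begin{proof}
By symmetry we treat the right tail. We may assume $\Delta\ge4$ and $nv(\theta)+\Delta<n$. Let $R$ be the largest element of $\Z_n$ not exceeding $nv(\theta)+\Delta$, and normalise $h_n(R)=1$. Write $A(\theta_1,\theta_2)$ for $h_0(0)$ when the ratios of $h_n$ have parameter $\theta_1$ to the left of $R$ and $\theta_2$ to its right. We couple the ratios so that they increase with their parameter.

First let both parameters equal $\theta_1$. The variable $h_k(k)/h_0(0)$ depends only on $G_0,\dots,G_{k-1}$ and on the ratios of $h_k$ in $[-k,k]$. These ratios do not involve the variable $\xi^+_k=h_{k+1}(k+1)/h_k(k)$ of the step from $k+1$ to $k$. By induction, $h_n(n)/h_0(0)$ has the law of a product of $n$ independent gamma variables of shape $\alpha+\theta_1$.

Take the moment of order $\theta_2-\theta_1$ of this variable. The factor $h_n(n)^{\theta_2-\theta_1}$ tilts the $(n-R)/2$ ratios between $R$ and $n$ to the parameter $\theta_2$. Dividing by the mean of this factor gives
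\begin{equation}\label{eq:ejs}
\E A(\theta_1,\theta_2)^{\theta_1-\theta_2}=\exp\int_{\theta_2}^{\theta_1}\varphi,\qquad
\varphi(t)=-\frac{n+R}2\psi(\alpha+t)-\frac{n-R}2\psi(\alpha-t).
\end{equation}

Let $p$ be the probability, given $h$, that $X_n>R$. It increases when the right parameter is raised to $\theta+s$, so $p\le A(\theta+2s,\theta+s)/A(\theta,\theta+s)$. For small $s>0$, the Cauchy--Schwarz inequality and \eqref{eq:ejs} give
\[
\E p\le\E p^{s/2}\le\exp\frac12\Big(\int_{\theta+s}^{\theta+2s}\varphi-\int_\theta^{\theta+s}\varphi\Big).
\]
Now $\varphi'(t)=\frac12(\psi'(\alpha+t)+\psi'(\alpha-t))(nv(t)-R)$. If $s$ is a small enough multiple of $\Delta/n$, then $\varphi'\le-c\Delta$ on $[\theta,\theta+2s]$, and the result follows.
\end{proof}

\begin{lem}\label{lem:tube}
W.o.p., for all $0\le j<m\le P$ with $m-j\ge P^{0.9}$ and all $|x|,|y|\le D$, the polymer from $(j,x)$ to $(m,y)$ stays within $P^{\eps/2}(m-j)^{2/3}$ of the segment joining its ends, except on a set of paths of probability at most $e^{-P^\eps}$.
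\end{lem}

\begin{proof}
Put $\Delta=\frac13P^{\eps/2}(m-j)^{2/3}$ and choose $\theta=o(1)$ with $(m-j)v(\theta)=y-x+\Delta$. Let $h_m$ be an independent $\theta$-profile. By Lemma \ref{lem:exit} and Markov's inequality, w.o.p.\ the $h$-chain from $(j,x)$ stays within $\Delta$ of $x+(k-j)v(\theta)$ at all times $k$, except with probability $e^{-cP^{3\eps/2}}$. In particular, it ends in $[y,\infty)$ with probability at least $1/2$.

By \eqref{eq:cross}, the position at time $k$ of a point-to-point polymer increases stochastically with its endpoint. So the right tail of $X_k$ for our polymer is at most twice the right tail for the $h$-chain. Sum over $k$, and argue symmetrically on the left.
\end{proof}

\subsection{Ratio of the marginals}\label{sub:ratio}

Given $n\in[P^{0.9},P]$, set
\begin{equation}\label{eq:theta}
\theta=P^\eps D/n,\qquad W=\theta^{-2}\le D/2.
\end{equation}
Let $(g^-,g^+)$ be forward solutions started from a $\theta$-pair at time $-1$. Let $(h^-,h^+)$ be backward solutions started from a $\theta$-pair at time $P$. The two pairs and the potentials are independent. To a site $(k,x)$ we attach, for $j\ge0$,
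\begin{align*}
U^{\rm r}_j&=\log\frac{g^-_{k-1}(x+1+2j)}{g^-_{k-1}(x+1)},&
V^{\rm r}_j&=\log\frac{h^-_k(x+2j)}{h^-_k(x)},\\
U^{\rm l}_j&=\log\frac{g^+_{k-1}(x-1-2j)}{g^+_{k-1}(x-1)},&
V^{\rm l}_j&=\log\frac{h^+_k(x-2j)}{h^+_k(x)}.
\end{align*}
The functions $g^\pm_{k-1}$ and $h^\pm_k$ use disjoint sets of potentials. By Lemma \ref{lem:pair}, these are therefore four independent $(-\theta)$-walks.

\begin{defn}
A law $\mu$ on paths is \emph{$n$-free at time $k$} if $\mu(X_{k-1}=x',X_k=x)=f_{k-1}(x')b_k(x)$ whenever $|x-x'|=1$. Here $f$ is a forward solution started no later than $k-1-n$, and $b$ is a backward solution started no earlier than $k+n$. Both starting functions are supported in $[-D,D]$, and they may depend on the potentials.
\end{defn}

\begin{lem}\label{lem:ratio}
W.o.p., for every site $(k,x)$ with $|x|\le2D$, every $\mu$ which is $n$-free at time $k$, and $0\le j\le W$,
\[
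\mu_k(x+2j)\ge\mu_k(x)\,e^{U^{\rm r}_j+V^{\rm r}_j-P^\eps},\qquad
\mu_k(x-2j)\ge\mu_k(x)\,e^{U^{\rm l}_j+V^{\rm l}_j-P^\eps}.
\]
\end{lem}

\begin{proof}
For $m\ge k+n$, set $h^>=Q_{k,m}(h_m^+\1_{(D,\infty)})$. Since $(m-k)v(\theta)\ge cP^\eps D$, Lemma \ref{lem:exit} shows that w.o.p.\ $h^>\ge h^+_k/2$ on $[-4D,4D]$. If $b_m$ is supported in $[-D,D]$, then \eqref{eq:cross} gives $b_k(y')h^>(y)\le b_k(y)h^>(y')$ for $y\le y'$. Together with the mirror argument, this yields
\[
\frac{h_k^-(y')}{2h_k^-(y)}\,b_k(y)\le b_k(y')\le\frac{2h_k^+(y')}{h_k^+(y)}\,b_k(y)\qquad(-4D\le y\le y'\le4D).
\]
By time reversal, the same inequalities hold for $f_{k-1}$ and $g^\pm_{k-1}$. Apply them to each term of $\mu_k(x)=\sum_{e=\pm1}f_{k-1}(x+e)b_k(x)$. This gives the claim up to a factor $4$ and at most two increments of $\log g^\pm_{k-1}$. W.o.p.\ all these increments are smaller than $P^\eps/3$ in absolute value.
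\end{proof}

\section{Peaks of random walks}

\subsection{A persistence estimate}

The probability that a Brownian motion avoids a typical independent Brownian path decays with an exponent strictly larger than $1/2$ \cite{MM18}. We need an explicit test of typicality for which the exponent exceeds $3/4$. A linear test reduces the question to a square-root boundary, as studied in \cite{Bre67}.

\begin{lem}\label{lem:bm}
Let $B,B'$ be independent standard Brownian motions. For $T\ge1$,
\[
\p\Big(\int_1^TB_ss^{-3/2}\,ds\ge-\frac{\log T}{100}-1,\ \ \max_{s\le T}(B_s+B'_s)\le1\Big)\le CT^{-0.755}.
\]
\end{lem}

\begin{proof}
The integral equals $\int_0^T\chi\,dB$, where
\begin{equation}\label{eq:chi}
\chi(s)=2\big(\max(s,1)^{-1/2}-T^{-1/2}\big),\qquad\int_0^T\chi^2\le4+4\log T.
\end{equation}
The processes $Y=(B+B')/\sqrt2$ and $Y'=(B-B')/\sqrt2$ are independent Brownian motions. Let $\lambda=0.35$, so that $\sqrt2\lambda<1/2$ and $4\lambda^2=0.49$. By the exponential Markov inequality, the probability is at most
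\[
CT^{0.005}\;\E e^{\lambda\int\chi\,dY'}\;\E\Big[e^{\lambda\int\chi\,dY};\ \max_{s\le T}Y_s\le1\Big].
\]
By the Cameron--Martin formula, this is at most
\begin{equation}\label{eq:cm}
CT^{0.495}\;\p\Big(Y_s+\lambda\int_0^s\chi\le1\text{ for all }s\le T\Big).
\end{equation}
For $s\ge1$ we have $\lambda\int_0^s\chi=1.4\sqrt s-0.7-0.7s/\sqrt T$. So for a large absolute constant $A$, the event in \eqref{eq:cm} implies $-Y_s/\sqrt s\ge1.393$ on $[A,T/A]$. We may assume $T>A^2$.

The process $O_t=-e^{-t/2}Y_{e^t}$ is a stationary Ornstein--Uhlenbeck process with generator $\frac12(\partial_z^2-z\partial_z)$. Consider
\[
\phi(z)=z^{-3/2}\Big(z^4-\frac{15}8z^2-\frac{15}{128}\Big),\qquad\text{for which}\quad
\phi''-z\phi'+\frac52\phi=-\frac{225}{512}z^{-7/2}.
\]
The polynomial in parentheses is positive for $z^2\ge1.94$, and $1.393^2>1.94$. Thus $\phi\ge c$ on $[1.393,\infty)$. Until $O$ leaves this interval, $e^{5t/4}\phi(O_t)$ is a positive local supermartingale. The probability of staying in the interval for a time $\log(T/A^2)$ is therefore at most $CT^{-5/4}$. Inserting this in \eqref{eq:cm} proves the lemma.
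\end{proof}

\subsection{Steep walks}

Keep the notation \eqref{eq:theta}. Put $T=W/P^\tau$, and let $\sigma^2=2\psi'(\alpha)$ be the variance of an increment of a $0$-walk.

\begin{defn}
A walk $U$ is \emph{steep} if
\[
\frac1\sigma\int_{P^\tau}^WU_{\lfloor s\rfloor}s^{-3/2}\,ds<-\frac{\log T}{100}.
\]
\end{defn}

\begin{lem}\label{lem:walk}
Let $U,V$ be independent $(-\theta)$-walks and $M=\max_{j\le W}(U_j+V_j)$. Then
\begin{enumerate}
\item[(a)] $\p(M\le\ell+P^\eps)\le C\ell P^{2\eps}W^{-1/2}$ for $\ell\ge1$;
\item[(b)] $\p(U\text{ is steep})\le CT^{-0.00001}$;
\item[(c)] $\p(U\text{ is not steep},\ M\le2P^\eps)\le CT^{-0.754}$.
\end{enumerate}
\end{lem}

\begin{proof}
Up to time $W$, the density of $(U,V)$ with respect to two $0$-walks is proportional to $\exp(-\theta(U_{\lfloor W\rfloor}+V_{\lfloor W\rfloor}))$. Since $\theta^2W=1$, it is bounded in $L^p$ for every fixed $p$. By H\"older's inequality, an event of probability $q$ for $0$-walks has probability at most $C_pq^{1-1/p}$ for our walks.

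For $0$-walks we use \cite{KMT76}. It couples a centred walk, whose increments have variance $\sigma^2$ and an exponential moment, with a Brownian motion so that $\p(\max_{j\le N}|U_j-\sigma B_j|>C\log N+x)\le Ce^{-cx}$. So w.o.p.\ $|U_{\lfloor s\rfloor}-\sigma B_s|\le P^\eps$ on $[0,W]$, and likewise for $V$ with an independent $B'$. The reflection principle then bounds the probability in (a) by $C\ell P^\eps W^{-1/2}$.

For (b) and (c), rescale time by $P^\tau$. Since $\eps<\tau/2$, the coupling changes the integral by $o(1)$, and the barrier becomes $o(1)$. The Gaussian tail bound and \eqref{eq:chi} give $CT^{-1/80000}$ in (b). Lemma \ref{lem:bm} gives $CT^{-0.755}$ in (c). Taking $p=1/\eps$ finishes the proof.
\end{proof}

\subsection{Number of likely positions}

Call $k$ a \emph{bulk time} if $P^{1-2\eps}+1\le k\le P-P^{1-2\eps}$.

\begin{lem}\label{lem:count}
Let $k$ be a bulk time.
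\begin{enumerate}
\item[(a)] For $\ell\ge1$, the expected number of $x\in[-D,D]$ with $\pi^*_k(x)\ge e^{-\ell}$ is at most $C\ell^2P^{13\eps}$.
\item[(b)] Let $P^\eps\le\ell\le P^{1/3-5\eps}$. Partition $\Z_k\cap[-D,D]$ into intervals having between $\ell^2$ and $2\ell^2$ elements. The expected number of intervals $I$ with $\pi^*(X_k\in I)\ge e^{-3\ell}$ is at most $CP^{17\eps}$.
\end{enumerate}
\end{lem}

\begin{proof}
The law $\pi^*$ is $n$-free at time $k$ for $n=P^{1-2\eps}$, and then $W=P^{2/3-8\eps}$. We work on the event of Lemma \ref{lem:ratio}. If $\pi^*_k(x)\ge e^{-\ell}$, then $U^{\rm r}+V^{\rm r}$ and $U^{\rm l}+V^{\rm l}$ stay below $\ell+P^\eps$ up to time $W$, because $\pi_k^*\le1$. These two events are independent. By Lemma \ref{lem:walk}(a), their intersection has probability at most $C\ell^2P^{4\eps}/W$. Summing over $x$ gives (a).

An interval counted in (b) contains a point $x$ with $\pi_k^*(x)\ge e^{-4\ell}$. We have $2\ell^2\le W$, so w.o.p.\ the four walks at every such $x$ are bounded by $\ell P^\eps$ in absolute value up to time $2\ell^2$. By Lemma \ref{lem:ratio}, every point of the interval then has mass at least $\exp(-\ell P^{2\eps})$. Apply (a) with $\ell P^{2\eps}$ and divide by $\ell^2$.
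\end{proof}

\section{Simulation algorithm}

In this section $\eps=10^{-6}$, and
\[
L=P^{1-\tau},\qquad\ell=L^{1/3},\qquad n=P^{1-2\tau}.
\]
We define $\theta$, $W$ and $T$ from this $n$, so that $T\ge P^{2/3-6\tau}$. Choose \emph{grid times} from $0$ to $P$, with spacings between $L$ and $2L$. At each grid time $t$, partition $\Z_t\cap[-D,D]$ into intervals, called \emph{cells}, having between $\ell^2$ and $2\ell^2$ elements.

\subsection{First pass}

Draw a $\theta$-pair $(g^-_{-1},g^+_{-1})$. Any array $H$ of potentials propagates it forwards, and so defines the walks $U^{\rm r},U^{\rm l}$ of Section \ref{sub:ratio}. Let $S_k(H)$ be the set of $x\in\Z_k\cap[-2D,2D]$ such that
\begin{itemize}
\item $k$ is within $n+1$ of a grid time, or
\item at least one of the walks $U^{\rm r},U^{\rm l}$ at $(k,x)$ is steep.
\end{itemize}
This set depends only on the initial pair and on $H_0,\dots,H_{k-1}$. We can therefore build an array $G'$ by induction on $k$:
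\begin{equation}\label{eq:invent}
G'_k(x)=\begin{cases}G_k(x)&\text{if }x\in S_k(G'),\\ \text{a fresh variable with the law of a potential}&\text{otherwise.}\end{cases}
\end{equation}
Only the first case requires an evaluation, and only finitely many entries of $G'$ are ever used.

For the analysis, we view $G'$ as the result of $P$ Markov transitions applied to $G$. Transition $k$ resamples the variables $H_k(x)$, $x\notin S_k(H)$, of the current array $H$. The set $S_k(H)$ does not depend on $H_k$. Hence this transition preserves the joint law of the array and the initial pair. Its operator $\Pi_k$ is a conditional expectation, and so an orthogonal projection in the corresponding $L^2$ space.

In particular, $G'$ has the law of $G$ and is independent of the initial pair. By Lemma \ref{lem:walk}(b), the expected number of evaluations in this pass is at most
\begin{equation}\label{eq:cost1}
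CP^\tau nD+CPDT^{-0.00001}\le CP^{5/3-\eps}.
\end{equation}

\subsection{Stability of the free energy}

Later choices of sites depend on earlier invented values, so the Efron--Stein inequality does not apply to the pair $(G,G')$. We use instead a form of Gao's union bound for sequential quantum measurements \cite{Gao15,OV22}.

\begin{lem}\label{lem:proj}
For every square-integrable function $F$ of the potentials,
\[
\E\big(F(G)-F(G')\big)^2\le4\sum_{k=0}^{P-1}\|F-\Pi_kF\|_2^2.
\]
\end{lem}

\begin{proof}
Let $F_P=F$, $F_k=\Pi_kF_{k+1}$ and $d_k=F_{k+1}-F_k$. The left side equals $2E$, where $E=\langle F,F-F_0\rangle$. By Pythagoras' theorem,
\[
\sum_k\|d_k\|_2^2=\|F\|_2^2-\|F_0\|_2^2=2E-\|F-F_0\|_2^2\le2E.
\]
Since $\Pi_kd_k=0$, the Cauchy--Schwarz inequality gives
\[
E=\sum_k\langle F-\Pi_kF,d_k\rangle\le\Big(\sum_k\|F-\Pi_kF\|_2^2\Big)^{1/2}(2E)^{1/2}.\qedhere
\]
\end{proof}

For a grid time $0<t<P$ and a cell $I$, set
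\[
F_*=\log\big(Z\,\pi(|X_P|\le D/2)\big),\qquad F_{t,I}=F_*+\log\pi^*(X_t\in I).
\]

\begin{lem}\label{lem:stable}
With probability at least $1-CP^{-0.003}$, we have $|F(G)-F(G')|\le\ell$ for $F=F_*$ and for all $F=F_{t,I}$.
\end{lem}

\begin{proof}
Fix $F$. Let $\mu=\pi^*$ if $F=F_*$, and $\mu=\pi^*(\cdot\mid X_t\in I)$ if $F=F_{t,I}$. The derivative of $F$ with respect to $\log G_k(x)$ is $\mu_k(x)\in[0,1]$.

The law of $\log G_k(x)$ is log-concave. Every log-concave law on the line satisfies a Poincar\'e inequality $\operatorname{Var}\phi\le C\E(\phi')^2$ \cite{Bob99}, and its products satisfy it with the same constant. We apply this to the variables resampled by $\Pi_k$, conditionally on the rest. Lemma \ref{lem:proj} then gives
\begin{equation}\label{eq:missed}
\E\big(F(G)-F(G')\big)^2\le C\,\E\sum_k\sum_{x\notin S_k(G)}\mu_k(x).
\end{equation}
On the right, $\mu$ and $S_k$ are computed from the same i.i.d.\ array.

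By Lemma \ref{lem:tube}, the sites with $|x|>2D$ contribute $O(1)$ to \eqref{eq:missed}. So do the sites with $\mu_k(x)<e^{-P^\eps}$, and so does the exceptional event of Lemma \ref{lem:ratio}.

In any remaining term, $k$ is at distance more than $n+1$ from the grid, so $\mu$ is $n$-free at time $k$. Neither $U^{\rm r}$ nor $U^{\rm l}$ is steep. By Lemma \ref{lem:ratio}, both $U^{\rm r}+V^{\rm r}$ and $U^{\rm l}+V^{\rm l}$ stay below $2P^\eps$ up to time $W$. The two sides are independent, so by Lemma \ref{lem:walk}(c) this has probability at most $CT^{-1.508}$. Therefore
\[
\E\big(F(G)-F(G')\big)^2\le C+CPDT^{-1.508}\le CP^{2/3-0.004}.
\]
There are at most $CP^{5\tau/3+\eps}$ functions $F$, and $\ell^2=P^{2/3-2\tau/3}$. Chebyshev's inequality and a union bound conclude the proof.
\end{proof}

\begin{rem}
With a persistence exponent $\gamma$ in Lemma \ref{lem:bm}, the right side of \eqref{eq:missed} is bounded by about $P^{5/3-4\gamma/3}$. This is smaller than $P^{2/3}$ exactly when $\gamma>3/4$.
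\end{rem}

\subsection{Second pass}

A cell $I$ at a grid time $0<t<P$ is a \emph{candidate} if $F_{t,I}(G')\ge F_*(G')-3\ell$. At times $0$ and $P$, all cells are candidates. Consider the segments that join points of candidate cells at consecutive grid times. Let $\mathcal R$ be the set of $(k,x)$, with $x\in\Z_k\cap[-D,D]$, such that $x$ is within $P^\eps\ell^2$ of the position at time $k$ of one of these segments. The set $\mathcal R$ is computed from $G'$ alone.

\begin{algorithm}[H]
\begin{enumerate}
\item Draw a $\theta$-pair and build $G'$ by \eqref{eq:invent}.
\item Compute the candidate cells and the set $\mathcal R$.
\item Evaluate $G$ at all the sites of $\mathcal R$.
\item Return a path drawn from $\pi(\cdot\mid X\subset\mathcal R)$, using the transfer matrix on $\mathcal R$.
\end{enumerate}
If $\mathcal R$ contains no path, or if the number of evaluations is about to exceed $P^{5/3-\delta}$, stop and return a fixed path.
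\caption{Simulation from a sparse set of potentials}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm}(ii)]
We first ignore the limit on evaluations. The error is then at most $\E\,\pi(X\not\subset\mathcal R)$. By \eqref{eq:sep}, replacing $\pi$ by $\pi^*$ changes this quantity by at most $CP^{-3\eps}$.

On the event of Lemma \ref{lem:stable}, a cell which is not a candidate has $\pi^*(X_t\in I)\le e^{-\ell}$. Now apply Lemma \ref{lem:tube}, first on $[0,P]$ and then between consecutive grid times. W.o.p., except for a $\pi^*$-probability $Pe^{-P^\eps}$, the path stays in $[-D,D]$ and within $P^\eps\ell^2$ of the segments joining its positions at grid times. The error is thus at most $CP^{-3\eps}$.

We turn to the size of $\mathcal R$. Let $N_t$ be the number of candidates at time $t$. Between consecutive grid times $t,t'$, the number of points of $\mathcal R$ is at most
\[
CL\min\big(D,\ N_tN_{t'}P^\eps\ell^2\big)\le CL\,\ell\,(DP^\eps)^{1/2}(N_t+N_{t'}).
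\]
Since $G'$ has the law of $G$, Lemma \ref{lem:count}(b) gives $\E N_t\le CP^{17\eps}$ at bulk times. The blocks with an end outside the bulk have total length at most $CP^{1-2\eps}$. Hence
\[
\E|\mathcal R|\le CP^{5/3-\tau/3+18\eps}+CP^{1-2\eps}D\le CP^{5/3-\eps}.
\]
By \eqref{eq:cost1} and Markov's inequality, the limit on evaluations is reached with probability at most $CP^{\delta-\eps}$. The total error is at most $CP^{-3\eps}+CP^{\delta-\eps}\le P^{-\delta}$.
\end{proof}

\section{Lower bound}

\subsection{Mass of the sites read}

The next lemma is an analogue for $\log Z$ of the O'Donnell--Servedio inequality for decision trees \cite{OS07}, which is applied to percolation in \cite{PSSW07}.

\begin{lem}\label{lem:os}
If a randomised adaptive algorithm reads a set $S$ of at most $K$ sites, then
\[
\E\sum_{(k,x)\in S}\pi_k(x)\le CP^{1/3}\sqrt K.
\]
\end{lem}

\begin{proof}
We may assume that no site is read twice. We may also assume that only sites with $|x|\le k$ are read, since the algorithm can simulate the others. Put
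\[
\Sigma=\sum_{(k,x)\in S}\big(2\alpha-1/G_k(x)\big).
\]
In the order of reading, this is a martingale with at most $K$ increments, all bounded in $L^4$. Thus $\E\Sigma=0$, and $\|\Sigma\|_4\le C\sqrt K$ by Burkholder's inequality.

For a gamma variable $\gamma$ of shape $2\alpha$, integration by parts gives $\E[(2\alpha-\gamma)\phi(\gamma)]=-\E[\gamma\phi'(\gamma)]$ whenever $\gamma\phi'(\gamma)$ is bounded. For $\gamma=1/G_k(x)$ we have $\gamma\,\partial_\gamma\log Z=-\pi_k(x)$. The event $\{(k,x)\in S\}$ is determined by the other potentials and the randomness of the algorithm. Conditioning on these and summing over the sites, we obtain
\[
\E\sum_{(k,x)\in S}\pi_k(x)=\E[\Sigma\log Z]\le\|\Sigma\|_4\,\|\log Z+P\psi(\alpha)\|_{4/3}.
\]
The last norm is at most $CP^{1/3}$ by \eqref{eq:sep}.
\end{proof}

\subsection{Application to samplers}

\begin{proof}[Proof of Theorem \ref{thm}(i)]
We may assume $\eta\le1/3$, and we take $\eps<\eta/32$. Consider the set of paths
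\[
\mathcal A=\Big\{z:\ \sum_{k<P}\pi_k(z_k)\ge\tfrac14P^{1-16\eps}\Big\},
\]
which depends on the potentials.

Let $k$ be a bulk time. By Lemma \ref{lem:count}(a) with $\ell=P^\eps$, the expected number of points of $[-D,D]$ with $\pi_k^*(x)\ge e^{-P^\eps}$ is at most $CP^{15\eps}$. The other points of $[-D,D]$ have total mass at most $Pe^{-P^\eps}$, and Lemma \ref{lem:tube} controls the mass outside $[-D,D]$. Hence
\[
\E\,\pi^*\big(\pi_k^*(X_k)<P^{-16\eps}\big)\le CP^{-\eps}.
\]
By Markov's inequality, with probability tending to $1$, a path drawn from $\pi^*$ has $\pi^*_k(X_k)\ge P^{-16\eps}$ for at least $P/2$ times $k$. By \eqref{eq:sep}, $\pi(|X_P|\le D/2)$ tends to $1$ in probability, and when it exceeds $1/2$ we have $\pi_k\ge\pi_k^*/2$. It follows that $\E\,\pi(\mathcal A)\to1$.

Now take a sampler with budget $P^{4/3-\eta}$, and let it also read the $P$ sites of its output. Lemma \ref{lem:os} and Markov's inequality give
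\[
\E\,\widehat\pi(\mathcal A)\le CP^{16\eps-1}P^{1/3}\big(P^{4/3-\eta}+P\big)^{1/2}\le CP^{16\eps-\eta/2}\longrightarrow0.
\]
The error is at least $\E\,\pi(\mathcal A)-\E\,\widehat\pi(\mathcal A)$, which tends to $1$.
\end{proof}

\end{document}
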